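# A log-star law for pools of PPM experts in discrete sequence prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pool of Prediction by Partial Matching (PPM) experts of orders $0,\dots,K-1$ that share one frequency trie. Each expert is deterministic, so some sequence makes it wrong at every step. We ask whether one sequence can defeat all orders together, and show that it can, but only by a margin that vanishes as the pool grows. For binary sequences of length $N$, the worst-case excess error rate of the best expert over the best Markov predictor of a fixed order is $\Theta\big(2^{-\log^*M+\log^*\log^*M}\big)$, where $M=\min\{N,K\}$. The pool therefore attains finite state predictability on every individual sequence, but accuracy $\varepsilon$ requires a depth that is a tower of height about $\log_2(1/\varepsilon)$. We also find the exact worst-case excess for the best choice of $J$ orders.

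## I. Introduction

A common way to predict a stream of symbols is to count, in a trie, what has followed each context. Prediction by Partial Matching (See [2]) blends the counts of a context with those of its suffixes, and the most probable symbol is then predicted (See [3]). Since the right context length is unknown, Raj and Kalyani [1] treat every order up to the depth of the trie as an expert. They combine these experts with a discounted version of HEDGE (See [4]). The value of such a scheme depends on how good the best expert in the pool is.

The standard benchmark is the Finite State (FS) Predictability of Feder, Merhav and Gutman [5]. They showed that a randomized counting predictor approaches the best Markov predictor of a fixed order at rate $O(1/\sqrt N)$ on every sequence. Ziv and Merhav [6] extended this to context trees. Randomization is essential, because any deterministic predictor errs at every step of some sequence (See [7]). The Ehrenfeucht–Mycielski sequence [8] is built in this way against a longest-match predictor. Guarantees for pattern matching and PPM predictors are accordingly proved for stationary sources (See [9], [10]). In [1], an $O(1/\sqrt N)$ rate is stated for a stationary environment by appeal to [5], although the experts of [1] are deterministic.

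This leaves a question that, to our knowledge, has not been asked. *Without stationarity, must the pool contain a good expert?* Equivalently, is it enough to randomize the order and nothing else? Regret bounds for expert advice do not answer this, since they only compare the aggregator with the pool.

This paper answers the question and finds the rate. For binary sequences, the worst-case gap between the best expert and the benchmark is

$$\Theta\big(2^{-\log^*M+\log^*\log^*M}\big),\qquad M=\min\{N,K\}.$$

The gap tends to zero, but more slowly than the reciprocal of any fixed iterate of the logarithm. On the sequences that attain it, every order is worse than a fair coin.

The upper bound rests on a *reflection inequality*: whatever an expert loses against the benchmark of its own order can be won by a Markov predictor of exponentially larger order. A related theme appears in [11], which compares counter automata with finite automata as predictors. We iterate the inequality along a tower of orders, in the manner of Tao's entropy decrement argument [12].

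For the lower bound we need one sequence that defeats an exponentially wide range of orders. We build it from the Pascal matrix modulo 2, which Levin [13] used to construct normal numbers of low discrepancy (See also [14]).

Section II formulates the problem and Section III describes the experts. Section IV relates the aggregator to the best expert. Section V proves the upper bound and Section VI the lower bound. Two constructions are given in the appendices.

## II. Problem Formulation

Let $\mathcal S$ be an alphabet of size $q\ge2$, and let $s[1],\dots,s[N]$ be an arbitrary sequence over it. For $0\le k<n$, the context of order $k$ at time $n$ is the word $c_k[n]=s[n-k]\cdots s[n-1]$. Expert $k$ has loss $l^{(k)}[n]=1$ if it mispredicts $s[n]$, and $0$ otherwise. Its total loss is $L_k=\sum_{n\le N}l^{(k)}[n]$.

Let $\Pi_m$ be the least number of errors made at times $m<n\le N$ by a fixed map $\mathcal S^m\to\mathcal S$ applied to $c_m[n]$. This is nonincreasing in $m$, and is at most $N/2$ for a binary sequence. By [5], the FS Predictability of an infinite binary sequence equals its Markov predictability:

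$$\pi(s)=\lim_{m\to\infty}\limsup_{N\to\infty}\Pi_m/N. \tag{1}$$

Our object of study is the worst-case regret of the pool,

$$\Delta_m(N,K)=\frac1N\max_{s\in\mathcal S^N}\Big(\min_{k<K}L_k-\Pi_m\Big).$$

Write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. Throughout,

$$M=\min\{N,K\},\qquad \lambda=\log^*M,\qquad h=\lambda-\log^*\lambda,\qquad \alpha=1-1/q .$$

We use two standard facts (See [15, Lemma 2.2 and Theorem 2.2]). First, let $\mathbf p$ be a probability vector, let $\eta>0$, and let the entries of $\mathbf y$ lie in an interval of length $1$. Jensen's inequality and Hoeffding's lemma give

$$\mathbf p\cdot\mathbf y\le\frac1\eta\ln\sum_ip_ie^{\eta y_i}\le\mathbf p\cdot\mathbf y+\frac\eta8. \tag{2}$$

Second, over $W$ rounds with $R$ experts and losses in $[0,1]$, suitably tuned HEDGE has regret at most $\sqrt{(W/2)\ln R}$.

## III. Model Construction

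At time $n$ the trie holds $\nu_n(c,a)$, the number of occurrences of the word $ca$ in $s[1]\cdots s[n-1]$. A symbol that maximizes $\nu_n(c,\cdot)$ is called a *leader* of $c$. The PPM probabilities used in [1] are

$$P_0(a)=\frac{\nu_n(\emptyset,a)}{n-1},\qquad P_k(a)=\frac{\nu_n(c_k[n],a)+P_{k-1}(a)}{1+\sum_{a'}\nu_n(c_k[n],a')}. \tag{3}$$

Expert $k$ predicts $\arg\max_aP_k(a)$. Ties, and the prediction at $n=1$, are settled by a fixed ordering of $\mathcal S$. If $k\ge n$, expert $k$ predicts as expert $n-1$ does.

**Example:** The sequence $a,b,c,c,d,b,c,d,c,b,c,b,c$ is worked out in [1]. At its end, (3) gives $P_2=(1,108,97,106)/312$, as found there. The counts of $b$ after the contexts $bc$, $c$, $\emptyset$ are $(1,2,4)$. Those of $c$ are $(1,1,6)$ and those of $d$ are $(1,2,2)$. The predicted symbol $b$ has the lexicographically largest counts.

**Lemma III.1.** *For $k<n$, expert $k$ predicts the symbol $a$ for which*

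$$\big(\nu_n(c_k[n],a),\ \nu_n(c_{k-1}[n],a),\ \dots,\ \nu_n(\emptyset,a)\big)$$

*is lexicographically largest, with ties settled by the fixed ordering. In particular, it predicts a leader of $c_k[n]$.*

*Proof.* We show by induction on $k$ that $P_k$ ranks symbols in this way. The case $k=0$ is clear. If $a$ and $a'$ have equal counts after $c_k[n]$, then $P_k$ ranks them as $P_{k-1}$ does. If $a$ has the larger count, then $a$ has been seen, so $P_{k-1}(a)>0$. Hence $P_{k-1}(a')-P_{k-1}(a)<1$, and $P_k(a)>P_k(a')$. ∎

The next lemma is a familiar property of following the leader (See [16]).

**Lemma III.2.** *On any time interval $I$, expert $k$ makes at least as many errors as the best fixed map $\mathcal S^k\to\mathcal S$ makes on $I\cap(k,N]$.*

*Proof.* Each correct prediction in context $c$ raises $\max_a\nu(c,a)$ by one. During $I$, this maximum rises by at most the largest number of times that a single symbol follows $c$ in $I$. Sum over $c\in\mathcal S^k$. ∎

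## IV. Adaptive Prediction

The Discounted HEDGE algorithm of [1] has parameters $\beta=e^{-\eta}\in(0,1)$ and $\gamma\in(0,1]$. It weighs the experts by

$$p^{(k)}[n]\propto e^{-\eta\gamma Z_k[n-1]},\qquad Z_k[n]=\gamma Z_k[n-1]+l^{(k)}[n],\qquad Z_k[0]=0 .$$

The instantaneous loss analyzed in [1] is $\mathbf p[n]\cdot\mathbf l[n]$, the error probability of an expert drawn from $\mathbf p[n]$. We write $\hat L=\sum_{n\le N}\mathbf p[n]\cdot\mathbf l[n]$. The implementation in [1] instead outputs the mode of a mixed distribution. That output is deterministic, so it can have no guarantee on individual sequences.

The following standard estimate reduces the study of $\hat L$ to that of $\Delta_m$ (See [17] for related bounds).

**Lemma IV.1.** *For every sequence,*

$$\hat L\le\min_{k<K}L_k+\big(1+(1-\gamma)N\big)\frac{\ln K}{\eta}+\frac{\eta N}8 .$$

*If $\gamma=1$, then also $\hat L\ge\min_{k<K}L_k$.*

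*Proof.* Let $\Phi(\mathbf Z)=-\frac1\eta\ln\big(\frac1K\sum_ke^{-\eta Z_k}\big)$. It is concave and vanishes at $0$, so $\Phi(\gamma\mathbf Z)\ge\gamma\Phi(\mathbf Z)$. By (2),

$$\mathbf p[n]\cdot\mathbf l[n]\le\Phi(\mathbf Z[n])-\gamma\Phi(\mathbf Z[n-1])+\eta/8 .$$

Summing gives $\hat L\le\Phi(\mathbf Z[N])+(1-\gamma)\sum_{n<N}\Phi(\mathbf Z[n])+\eta N/8$. Now use $\Phi(\mathbf Z)\le Z_k+(\ln K)/\eta$ and $Z_k[N]+(1-\gamma)\sum_{n<N}Z_k[n]=L_k$.

For $\gamma=1$, the left inequality in (2) gives $\hat L\ge\Phi(\mathbf Z[N])\ge\min_kL_k$. ∎

## V. Regret Upper Bound

If expert $k$ errs too often, betting against it is profitable. The difficulty is that its predictions depend on the entire past, while a Markov predictor sees only a window. Algorithm 1 overcomes this by learning the relevant part of the trie within the window. It is used only in the analysis.

A *table* $\theta$ assigns an integer $\theta(c,a)$ to every word $c$ of length at most $k$ and every symbol $a$. We write $\delta_a$ for the point mass at $a$.

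> **Algorithm 1: Reflected PPM on a block $B$ of $W$ consecutive times in $(k,N]$**
>
> **Parameters:** $k$, $W$ and $\mu=\sqrt{8q^k\ln q/W}$.
>
> **Initialization:** Create one forecaster for each table $\theta$ with entries in $\{0,\dots,qW-1\}$.
>
> For each $n\in B$:
> 1. Each forecaster finds the symbol $d_\theta$ given by the rule of Lemma III.1, with $\theta$ in place of $\nu_n$.
> 2. It forms the distribution $\rho_\theta(a)\propto e^{\mu\theta(c_k[n],a)}$ and proposes $\sigma_\theta=(q\rho_\theta-\delta_{d_\theta})/(q-1)$.
> 3. Predict from the HEDGE mixture of the $\sigma_\theta$. Forecaster $\theta$ has loss $1-\sigma_\theta(s[n])$.
> 4. Each forecaster adds $1$ to $\theta(c_j[n],s[n])$ for $j=0,\dots,k$.

Since $d_\theta$ maximizes $\theta(c_k[n],\cdot)$, we have $\rho_\theta(d_\theta)\ge1/q$. Hence $\sigma_\theta$ is a probability distribution.

**Lemma V.1 (Reflection inequality).** *For every sequence, every $k\ge0$ and every $W\ge1$,*

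$$L_k+(q-1)\Pi_{k+W}\le q\,\Pi_k+2q\Big(k+W+N\sqrt{q^{k+1}\ln(qW)/W}\Big). \tag{4}$$

*Proof.* Put $\xi=\sqrt{Wq^{k+1}\ln(qW)}$ and fix a block $B$. Let $A(B)$ be the expected number of errors of Algorithm 1 on $B$, and $L_k(B)$ the number of errors of expert $k$ on $B$. Let $U(B)$ count the times $n\in B$ at which $s[n]$ is not a leader of $c_k[n]$.

We first find a table that imitates the trie. For each $c$, sort the true counts $\nu(c,\cdot)$ at the start of $B$. Move the smallest to $0$, and shorten to $W$ every gap between consecutive values that exceeds $W$. The resulting table $\theta$ has entries at most $(q-1)W$, so it is one of the initial tables.

Each difference $\theta(c,a)-\theta(c,a')$ either equals the true difference, or the two have the same sign and magnitude at least $W$. Before any prediction in $B$, each context has received fewer than $W$ increments. Thus $\theta$ and $\nu$ rank the symbols identically, including ties, in every context throughout $B$. In particular, $d_\theta$ is always the prediction of expert $k$. Also, $\sum_{|c|=k}\max_a\theta(c,a)$ grows by exactly $W-U(B)$ over $B$.

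For $|c|=k$, the potential $\frac1\mu\ln\sum_ae^{\mu\theta(c,a)}$ exceeds $\max_a\theta(c,a)$ by an amount in $[0,(\ln q)/\mu]$. By (2), a visit to $c$ at time $n$ raises it by at most $\rho_\theta(s[n])+\mu/8$. Summing over contexts and times,

$$\sum_{n\in B}\big(1-\rho_\theta(s[n])\big)\le U(B)+\frac{q^k\ln q}{\mu}+\frac{\mu W}8\le U(B)+\frac\xi2 .$$

By the definition of $\sigma_\theta$,

$$(q-1)\big(1-\sigma_\theta(s[n])\big)=q\big(1-\rho_\theta(s[n])\big)-l^{(k)}[n].$$

There are at most $(qW)^{2q^{k+1}}$ forecasters, so HEDGE has regret at most $\xi$. Combining these facts,

$$L_k(B)+(q-1)A(B)\le q\,U(B)+2q\xi. \tag{5}$$

Now sum (5) over all blocks $B\subseteq(k,N]$, of which there are at most $N$, and divide by $W$. Every time lies in at most $W$ blocks. Every time in $(k+W,N-W]$ lies in exactly $W$ blocks, once in each position. We treat the three terms in turn.

First, $\frac1W\sum_BL_k(B)\ge L_k-k-2W$.

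Second, $\max_a\nu(c,a)$ grows exactly when a leader follows $c$. So the number of times $n>k$ at which $s[n]$ is not a leader of $c_k[n]$ equals $\Pi_k$. Hence $\frac1W\sum_BU(B)\le\Pi_k$.

Third, in position $i$ of a block, Algorithm 1 predicts from a distribution that depends only on $i$ and the last $k+i-1$ symbols. Averaging over $i$ gives one randomized Markov predictor of order $k+W$. Its expected number of errors on $(k+W,N-W]$ is at most $\frac1W\sum_BA(B)$. Some deterministic map does at least as well, so $\frac1W\sum_BA(B)\ge\Pi_{k+W}-W$.

These three bounds give (4). ∎

For $q=2$, inequality (4) says that, up to a small error, $\Pi_{k+W}$ lies at least as far below $\Pi_k$ as $L_k$ lies above it. Since $\Pi$ is nonnegative, large drops cannot continue indefinitely.

**Theorem V.2.** *Let $k_1\ge1$ and $k_{j+1}=k_j+q^{4k_j}$. For $J\ge1$, let $w_1,\dots,w_J$ be the probability vector with $w_j\propto\alpha^j$. There is a constant $C_q$, depending only on $q$, such that for every sequence,*

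$$\sum_{j=1}^Jw_jL_{k_j}\le\frac{\Pi_{k_1}}{1-\alpha^J}+C_q\big(2^{-k_1}N+k_{J+1}\big).$$

*Proof.* Apply (4) with $k=k_j$ and $W=q^{4k_j}$. The square root in (4) is at most $2\sqrt{q\ln q}\;2^{-k_j}$. So the error term is at most $E=C_q(2^{-k_1}N+k_{J+1})$. Multiplying by $\alpha^{j-1}/q$,

$$\frac{\alpha^{j-1}}q\,(L_{k_j}-E)\le\alpha^{j-1}\Pi_{k_j}-\alpha^j\Pi_{k_{j+1}} .$$

Summed over $j\le J$, the right side is at most $\Pi_{k_1}$. Finally, $\sum_{j\le J}\alpha^{j-1}/q=1-\alpha^J$. ∎

Thus it is enough to draw the order once, before seeing any data, and then predict deterministically.

**Theorem V.3.** *For fixed $q$ and $m$, $\ \Delta_m(N,K)=O(\alpha^h)$.*

*Proof.* We may assume that $M$ is large. Take $k_1=m+\lambda$, and let $J$ be largest with $k_{J+1}\le\sqrt M$. The orders $k_1,\dots,k_J$ are then in the pool. Since $\Pi_{k_1}\le\Pi_m\le N$, Theorem V.2 gives

$$\Delta_m(N,K)\le q\alpha^J+C_q\big(2^{-\lambda}+M^{-1/2}\big).$$

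The second term is $O(\alpha^h)$, because $\alpha\ge1/2$.

Choose a constant $A\ge 2$ with $2^A\ge2Aq^4$. Then $Ak_{j+1}\le2^{Ak_j}$, so $\log^*(Ak_{J+2})\le\log^*(Ak_1)+J+1$. As $k_{J+2}>\sqrt M$, we get $J\ge\lambda-\log^*\lambda-O(1)$. ∎

**Corollary V.3.1.** *For every infinite binary sequence,*

$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\min_{k<K}L_k=\pi(s).$$

*Proof.* Theorem V.3 bounds the left side by $\limsup_N\Pi_m/N$ for every $m$. Lemma III.2 gives $L_k\ge\Pi_k\ge\Pi_K$ for $k<K$. Apply (1). ∎

**Corollary V.3.2.** *Fix $q$ and $m$. With $\beta$ tuned, Discounted HEDGE over the PPM pool satisfies, on every sequence,*

$$\frac{\hat L-\Pi_m}N\le O(\alpha^h)+\sqrt{\tfrac12\big(1-\gamma+\tfrac1N\big)\ln K}.$$

*Proof.* Optimize $\eta$ in Lemma IV.1 and apply Theorem V.3. ∎

## VI. Regret Lower Bound

All sequences in this section are binary. They serve for larger alphabets as well, since after time $1$ no expert predicts an unseen symbol.

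Write $D(c)=\nu(c,1)-\nu(c,0)$ for the current imbalance of $c$. By Lemma III.1, expert $k$ follows the sign of $D(c_j[n])$ for the largest $j\le\min\{k,n-1\}$ at which it is nonzero. Only an occurrence of $c$ at the start of the sequence has no preceding symbol, so

$$|D(c)-D(0c)-D(1c)|\le1. \tag{6}$$

We first show that the factor in Theorem V.2 is exact for $q=2$. The proof is also the outline of the general construction.

**Theorem VI.1.** *For any orders $k_1<\dots<k_J$ and any $N$, some binary sequence has $L_{k_j}\ge\frac{2^{J-1}}{2^J-1}N-O(1)$ for all $j$, where the constant depends only on the orders. Consequently, for $q=2$ and every $m$,*

$$\inf_{k_1<\dots<k_J}\ \limsup_{N\to\infty}\ \frac1N\max_s\Big(\min_jL_{k_j}-\Pi_m\Big)=\frac1{2^{J+1}-2}.$$

*Proof.* Let $b=\lfloor N/(2^J-1)\rfloor$. Concatenate segments $j=J,J-1,\dots,1$ of lengths $2^{j-1}b$, and pad to length $N$. In segment $j$, always emit the opposite of the prediction of expert $k_j$.

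In segment $j$, a visit to a context of length $k_j$ either lowers its $|D|$ or moves it from $0$ to $1$. By (6) and downward induction on $j$, we have $D(c)=O(1)$ for all $|c|\le k_j$ throughout segment $j$. Within that segment, each such context is therefore followed by $0$ and $1$ equally often, up to $O(1)$. By Lemma III.2, every order below $k_j$ errs on at least half of the segment, up to $O(1)$. Hence

$$L_{k_j}\ge2^{j-1}b+\tfrac12\sum_{i>j}2^{i-1}b-O(1)=2^{J-1}b-O(1).$$

Since $\Pi_m\le N/2$, the infimum is at least $1/(2^{J+1}-2)$. Theorem V.2 with $k_1\to\infty$ gives the reverse inequality. ∎

For instance, the five experts used in the experiments of [1] can all have error rate at least $16/31-o(1)$ on the same sequence.

Applied to the whole pool, Theorem VI.1 gives a gap of only about $2^{-K}$. To do better, we make one segment defeat an exponentially wide range of orders. Put $\kappa(g)=3(g^2+3g+3)$, so that $\kappa(g)\le4g^2\le2^g$ for $g\ge16$.

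**Lemma VI.2.** *For each integer $g\ge16$ there is an infinite binary sequence $z_g$ that starts with $0$, does not contain $1^{g+2}$, and has the following property. Append its first $H\ge2^{4g^2}$ symbols to any word that does not contain $1^{g+1}$. Then, on the appended segment:*

1. *every expert $k\le\kappa(g)$ makes at least $(\frac12-\frac5g)H$ errors;*
2. *every expert with $\kappa(g)\le k\le2^g$ makes at least $(1-\frac5g)H$ errors;*
3. *if $H\le2^{2^{g-1}}$, the bound in part 2 holds for all $k\ge\kappa(g)$.*

The lowest orders are handled together by one further segment. This is the source of the term $\log^*\lambda$ in the lower bound.

**Lemma VI.3.** *Let $\kappa,b\ge1$ be integers, let $T=4^{\kappa+1}$, and let $4bT2^T\le H\le N$. Every binary word of length $N-H$ has a continuation of length $H$ on which:*

1. *every expert $k\le\kappa$ makes at least $(H+b)/2-\sqrt{N\ln(4N)}$ errors;*
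2. *every expert makes at least $(H-b)/2-\sqrt{N\ln(4N)}$ errors.*

These lemmas are proved in Appendices A and B.

**Theorem VI.4.** *There are absolute constants $c_0>0$ and $M_0$ such that, whenever $M\ge M_0$, some binary sequence of length $N$ has*

$$L_k\ge\big(\tfrac12+c_0\,2^{-h}\big)N\qquad\text{for all }k<K .$$

*Proof.* All estimates below hold for sufficiently large $M$.

*Scales.* Let $\tau=\log_2\log_2\lambda$ and $G=\lceil\log_2\min\{K,2\log_2N\}\rceil$, so that $G>\tau$. Starting from $G$, iterate the map $g\mapsto\lceil\log_2(4g^2)\rceil$ until the value is first at most $\tau$. List the values in increasing order as $g_1<\dots<g_J=G$. Then

$$160\le\log_2\tau\le g_1\le\tau,\qquad g_{j+1}\ge4g_j,\qquad\kappa(g_{j+1})\le2^{g_j}.$$

We also have $\log_2g_{j+1}\le g_j$ and $g_j/8\le\log_2(g_{j+1}/8)$. These give

$$\log^*G-\log^*g_1\le J-1\le\log^*(G/8)-\log^*(g_1/8).$$

Since $\log^*G=\lambda+O(1)$ and $\log^*g_1=\log^*\lambda+O(1)$, it follows that $J=h+O(1)$.

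*The sequence.* Let $b=\lfloor N/2^{J+3}\rfloor$ and $H_j=2^{j+1}b$. For $j=1,\dots,J$ in this order, write the first $H_j$ symbols of $z_{g_j}$. The earlier segments do not contain $1^{g_j+1}$. Also $H_j\ge2^{4g_j^2}$, because $g_j\le\log_2\log_2N+2$ and $J\le\log^*N+O(1)$. So Lemma VI.2 applies to every segment.

These segments have total length at most $N/2$. Fill the remaining $H\ge N/2$ positions by Lemma VI.3, with this $b$ and with $\kappa=\kappa(g_1)\le4\tau^2$. Its hypothesis holds: $T=4^{\kappa+1}=o(\lambda)$ gives $T2^T\le2^J$, and $4b\,2^J\le N/2$.

*The errors.* Define the *surplus* of an expert on a segment as its number of errors minus half the length. The terms $5H_j/g_j$ in Lemma VI.2 sum to at most $40b/g_1\le b/4$.

An expert $k\le\kappa(g_1)$ has surplus at least $-b/4$ on the first $J$ segments together. On the last segment its surplus is at least $b/2-\sqrt{N\ln(4N)}$.

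Now let $\kappa(g_1)<k<K$, and let $j$ be largest with $\kappa(g_j)\le k$. If $j<J$, then $k\le2^{g_j}$. If $j=J$, the choice of $G$ gives $k\le2^G$ or $N\le2^{2^{G-1}}$. So part 2 or part 3 of Lemma VI.2 applies to segment $j$, and part 1 applies to segments $j+1,\dots,J$. Even if the expert makes no errors before segment $j$, its surplus on the first $J$ segments is at least

$$\tfrac12H_j-\tfrac12\sum_{i<j}H_i-\tfrac b4=\tfrac{7b}4 .$$

On the last segment its surplus is at least $-b/2-\sqrt{N\ln(4N)}$.

In both cases $L_k-N/2\ge b/4-\sqrt{N\ln(4N)}\ge b/8$. Since $J=h+O(1)$, this completes the proof. ∎

**Corollary VI.4.1.** *For $q=2$, fixed $m$ and $M\ge M_0$,*

$$\Delta_m(N,K)=\Theta\big(2^{-\log^*M+\log^*\log^*M}\big).$$

*If $K\le N$, this is also the order of the worst-case value of $(\hat L-\Pi_m)/N$ for tuned HEDGE with $\gamma=1$. No choice of $\beta$ improves this order.*

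*Proof.* Combine Theorems V.3 and VI.4 with $\Pi_m\le N/2$ and both parts of Lemma IV.1. ∎

## VII. Concluding Remarks

We showed that a pool of deterministic PPM experts attains FS Predictability on every binary sequence as its depth grows, although none of its members does. We also determined the rate up to constant factors. Guaranteeing an excess error rate $\varepsilon$ requires both $K$ and $N$ to be towers of twos of height $\log_2(1/\varepsilon)+\log^*(1/\varepsilon)+O(1)$, and such towers suffice. Randomizing within each context, as in [5], needs only depth $m$ and $N=O(2^m/\varepsilon^2)$. These are worst-case asymptotic statements, and the threshold $M_0$ is very large. They do not describe performance on typical data.

Two questions remain open. For $q\ge3$, our bounds place $\Delta_m$ between constant multiples of $2^{-h}$ and $(1-1/q)^h$. This gives $\Delta_m=2^{-\Theta(\log^*M)}$ for each fixed alphabet, but leaves the base undetermined.

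Also, the lower bound covers every fixed order and undiscounted HEDGE, but not $\gamma<1$. The sequences of Section VI consist of long segments, and an aggregator that forgets may exploit this. It would be interesting to know whether shifting between orders improves the rate.

## A. Proof of Lemma VI.2

*The data.* For an integer $i\ge0$ with binary expansion $i=\sum_ji_j2^j$, and for $r\ge0$, define

$$y(i,r)=\sum_{j}\binom rj\,i_j \bmod 2 .$$

For every $r_0\ge0$, the matrix $\big(\binom{r_0+a}{j}\big)_{0\le a,j<v}$ has determinant $1$. Indeed, subtracting from each row the previous one and using Pascal's rule reduces it to the same determinant of size $v-1$.

Call a set $\{x2^v,\dots,(x+1)2^v-1\}$, with $x\ge0$ an integer, a *$v$-group*. Within a $v$-group only the digits $i_0,\dots,i_{v-1}$ vary. The determinant therefore gives the following property, which also underlies [13].

> **(P)** As $i$ runs through a $v$-group, any $v$ consecutive bits $y(i,r_0),\dots,y(i,r_0+v-1)$ take each value in $\{0,1\}^v$ exactly once.

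*The sequence.* The sequence $z_g$ is the concatenation of *rows* $i=0,1,2,\dots$. Row $i$ consists of *frames* $t=0,\dots,2^g-1$. Frame $t$ is

$$0\,1^{g+1}\;\;0\,\langle t\rangle\;\;0\,Y_1\;\;0\,Y_2\;\cdots\;0\,Y_g .$$

Here $\langle t\rangle$ is the $g$-bit expansion of $t$. The words $Y_1,\dots,Y_g$ have $g$ bits each, and together they list the *data bits* $y(i,r)$ for $tg^2\le r<(t+1)g^2$. A frame has length $F=g^2+3g+3$, so $\kappa(g)=3F$. Only the data bits depend on $i$.

In the whole sequence, including the word to which $z_g$ is appended, $1^{g+1}$ occurs only at the head of a frame. Any subword of a row of length at least $2F$ contains a complete frame, and hence this run together with the frame number. Every occurrence of such a subword therefore occupies the same positions in some row.

*The imbalances.* Call a position in a row *good* if it holds a data bit and has at least $2^g$ positions before it in the row. The fraction of good positions is at least $(g^2-1)/F\ge1-3/g$.

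Fix a good position. For $2F\le k\le2^g$, let $v(k)$ be the number of data bits among the $k$ preceding positions. Then $v(2F)=2g^2$ and $v(3F)=3g^2$, and $v$ grows in steps of $0$ or $1$. The context of order $k$ at this position occurs at no other position of any row. It determines, and is determined by, its $v=v(k)$ data bits.

Apply (P) with $v$ and with $v+1$. In each $(v+1)$-group of rows, every such context occurs once in the first half and once in the second half, and the two occurrences are followed by opposite symbols. So, when the good position of row $i$ is about to be predicted:

- if $i_{v(k)}=0$, the context of order $k$ has $D=0$;
- if $i_{v(k)}=1$, it has $D=\pm1$, and its leader is the wrong symbol.

Call row $i$ *active* if $i_v=1$ for some $2g^2\le v<3g^2$. In an active row, for any $3F\le k\le2^g$, the longest context of order at most $k$ with $D\ne0$ has length at least $2F$. Its leader is wrong. Hence expert $k$ errs at every good position of every active row.

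*Counting.* Split the appended segment into $(3g^2+1)$-groups of rows and discard the final incomplete group. One group has length $2^{3g^2+1+g}F\le H/g$. In each group, the fraction of inactive rows is $2^{-g^2}\le1/g$. So every expert with $3F\le k\le2^g$ makes at least

$$(1-1/g)^2(1-3/g)H\ge(1-5/g)H$$

errors. This proves part 2.

For part 3, note that $v(2^g)\ge g^2\lfloor2^g/F\rfloor\ge2^{g-1}$. If $H\le2^{2^{g-1}}$, all rows of the segment lie in the first $v(2^g)$-group. By (P), the context of order $2^g$ at a good position has then never occurred before, and neither has any longer context. So at good positions every expert $k>2^g$ predicts as expert $2^g$ does.

For part 1, use the pairing above with $k=3F$. It shows that any fixed map on contexts of length at most $3F$ errs at exactly half of the good positions of each complete group. By Lemma III.2, every expert $k\le3F$ makes at least $\frac12(1-1/g)(1-3/g)H\ge(\frac12-\frac5g)H$ errors. ∎

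## B. Proof of Lemma VI.3

We first show that every history has a continuation of length less than $T$ after which experts $0,\dots,\kappa$ all agree.

Suppose that $D(\emptyset)\ge0$; the other case is symmetric. Append $(\kappa+2)2^\kappa$ ones. By (6), every word $c$ has an extension $c'\in\{0c,1c\}$ with $D(c')+1\ge(D(c)+1)/2$. Starting from the empty word, we find a word $c$ of length $\kappa$ all of whose suffixes have $D>\kappa$. Now append $c$. This changes each $D$ by at most $\kappa$, so experts $0,\dots,\kappa$ all predict $1$ at the next step. The continuation has length $(\kappa+2)2^\kappa+\kappa<T$.

Next, extend the given word at random as follows. If experts $0,\dots,\kappa$ agree and fewer than $b$ steps have been forced so far, *force* the step by emitting the opposite of their prediction. Otherwise emit a fair random bit.

While fewer than $b$ steps have been forced, the next $T$ steps contain a forced step with conditional probability at least $2^{-T}$, by the continuation just constructed. The expected time to make $b$ forced steps is therefore at most $bT2^T\le H/4$. By Markov's inequality, all $b$ occur within the first $H$ steps with probability at least $3/4$.

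For each expert, the sum of $l^{(k)}[n]-\frac12$ over unforced steps is a martingale with increments in $[-\frac12,\frac12]$. By the Azuma–Hoeffding inequality, its value after $H$ steps is below $-\sqrt{N\ln(4N)}$ with probability at most $1/(4N)$. There are at most $N$ distinct experts on a sequence of length $N$.

So some outcome has $b$ forced steps, and has at least $(H-b)/2-\sqrt{N\ln(4N)}$ errors of every expert on the unforced steps. Experts $0,\dots,\kappa$ also err on all $b$ forced steps. This proves both parts. ∎
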